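\documentclass[onecolumn,nofootinbib,10pt,aps,prx]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A short proof of the one-qubit advantage in estimating dynamical correlators}
\author{Claude}
\date{Autonomous unpublished manuscript}

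\begin{abstract}
With one probe qubit, $\cO(k^2)$ forward queries to an unknown $n$-qubit unitary suffice to estimate, to constant accuracy, all $2^k$ nested correlators of a $\pm1$-valued observable at $k+1$ consecutive times. Du, Ma, Vedral and Sun proved this, and showed that for $k\le n/5$ an adaptive protocol confined to the system needs $\Omega(k2^k)$ forward queries in the worst case. Their lower bound rests on a long simulation argument with Gaussian fields and bosonic records. Here we give a short proof that needs no such simulation. A hybrid argument turns the random part of the unitary into a measurement followed by a reset, and concentration of measure shows that the state being measured is nearly a product state. For any traceless $\pm1$-valued observable and a suitable known initial state, we obtain the bound $\Omega(k2^k)$ whenever $n\ge3k+3\log_2k$ and the error is below $1/2$. In the same setting, the proof raises the lower bound for a single ordered correlator from $\Omega(2^k)$ to $\Omega(k2^k)$.
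\end{abstract}
\maketitle

\section{Introduction}

Much of what can be learned about a quantum many-body system lies in correlations between observables at different times. These correlations determine nonlinear response and higher-order noise, and they are often read out through a small probe coupled to the system~\cite{Dorfman,Pedernales,Dong}. Since the system can also be measured and controlled directly, it is natural to ask how much the probe contributes.

Exponential separations between learning with and without quantum memory are known for many tasks~\cite{ACQ,CCHL}, including the estimation of dynamical correlators~\cite{Chiew} and the sensing of classical signals~\cite{Kannan}. The strongest ancilla-free model lets the system stay coherent indefinitely and allows adaptive instruments between queries. Lower bounds in this model were obtained for Pauli channels in Ref.~\cite{COZHJ}. Du, Ma, Vedral and Sun~\cite{DMVS} recently treated an unknown $n$-qubit unitary with forward access. For $k\le n/5$ and constant error, they showed that one extra qubit reduces the worst-case cost of estimating $2^k$ nested correlators from $\Omega(k2^k)$ queries to $\cO(k^2)$.

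Theirs is the only proof of this lower bound that we know. It plants a tree of hidden random states in a Haar-random unitary, and simulates every protocol by an ideal process from which all of this randomness has been removed. The simulation occupies four appendices. It uses Weingarten calculus, two Gaussian approximations, three families of bosonic modes and a backward recursion on lifted measurement effects. This raises a question:
\begin{center}
\emph{Can the separation be proved without averaging the hidden states away?}
\end{center}

Here we show that it can. We arrange the oracle so that, once the hidden states are given, the unknown parameter affects only the bias of one measurement outcome. The hidden states can then be disclosed when the experiment is over. What remains is to show that the measured state is nearly a product state, and this follows from one concentration inequality and a union bound. We recover the main theorem of Ref.~\cite{DMVS} in its formal version, for every traceless $\pm1$-valued observable and every even dimension $d\ge2^{k+2}$, with $d^{1/4}$ improved to $d^{1/3}$ in the bound. The same proof applies to a single ordered correlator.

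Several ingredients are borrowed. The probe algorithm, the hidden tree ending in a Pauli observable, the role of product states and their squared biases, and the two-branch instance of Appendix~\ref{app:long} are all from Ref.~\cite{DMVS}. Our first step is a hybrid argument~\cite{BBBV}. It is related to the indistinguishability of a Haar-random unitary from depolarizing noise for protocols that measure after each query~\cite{ACQ,CCHL}, and to path recording~\cite{MaHuang}. Our union bound is the max-information argument of adaptive data analysis~\cite{Dwork}; Ref.~\cite{DMVS} uses a similar information bound for its separate theorem on coherence time. Likelihood-ratio martingales are a standard tool in quantum learning~\cite{CHLL,CGY}.

\section{Results}

An unknown unitary $U$ acts on $\CC^d$, where $d=2^n$ for $n$ qubits, and each use of $U$ counts as one query. Neither $U^\dagger$ nor a controlled $U$ is available. A \emph{system-only} protocol may apply arbitrary adaptive instruments between queries, but has no quantum memory outside $\CC^d$. A \emph{probe-based} protocol has one further qubit (see Methods).

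\subsection{Exponential separation for many correlators}

Fix a known state $\rho$, known dichotomic observables $O_1,\dots,O_{k+1}$ (Hermitian, with $O_j^2=I$), and integer times $0\le t_1\le\dots\le t_{k+1}=T$. Write $O_j(t_j)=U^{-t_j}O_jU^{t_j}$ and $[A,B]_b=AB+(-1)^bBA$. The nested correlator with pattern $\sigma\in\{0,1\}^k$, of Hamming weight $|\sigma|$, is
\begin{equation}\label{eq:F}
F_\sigma(U)=\frac{(-i)^{|\sigma|}}{2^{k+1}}\tr\Bigl(\rho\,\bigl[\cdots[O_{k+1}(t_{k+1}),O_k(t_k)]_{\sigma_k}\cdots,O_1(t_1)\bigr]_{\sigma_1}\Bigr).
\end{equation}
Each bracket, taken with its factor $(-i)^{\sigma_j}/2$, preserves Hermiticity and does not increase the operator norm. Hence $F_\sigma\in[-1/2,1/2]$.

\begin{theorem}[Many correlators, informal]\label{thm:many}
Consider estimating all $F_\sigma(U)$ to additive error $\varepsilon$, with probability at least $2/3$ for every $U$.
\begin{enumerate}
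\item Probe-based: $\cO(T\varepsilon^{-2}k)$ queries suffice.
\item System-only: Let $t_j=j-1$, let all $O_j$ equal one traceless dichotomic observable, and let $\varepsilon<1/2$. If $n\ge3k+3\log_2k$, there is a known pure state $\rho$ for which $\Omega(k2^k)$ queries are necessary.
\end{enumerate}
\end{theorem}

The range $k\le n/5$ of Ref.~\cite{DMVS} is included. The formal versions are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

Both parts use the path expansion of Ref.~\cite{DMVS}. For $b\in\{0,1\}^k$ with bitwise complement $\bar b$, let
\begin{equation}\label{eq:paths}
W_b=U^{t_{k+1}-t_k}O_k^{b_k}\cdots U^{t_2-t_1}O_1^{b_1}U^{t_1},
\qquad Q_b=\tr\bigl(\rho\,W_{\bar b}^\dagger O_{k+1}W_b\bigr).
\end{equation}
Expand the brackets in Eq.~\eqref{eq:F}, setting $b_j=1$ when $O_j(t_j)$ multiplies from the right and $b_j=0$ when it multiplies from the left. The nested bracket becomes $\sum_b(-1)^{\sigma\cdot\bar b}W_{\bar b}^\dagger O_{k+1}W_b$. Thus, for uniform $b$,
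\begin{equation}\label{eq:fourier}
F_\sigma(U)=\tfrac12\,i^{|\sigma|}\,\E_b\bigl[(-1)^{\sigma\cdot b}Q_b\bigr].
\end{equation}

\subsection{Exponential separation for a single correlator}

The ordered correlator is the overlap for the all-ones path,
\begin{equation}
C(U)=\tr\bigl[O_{k+1}(t_{k+1})\cdots O_1(t_1)\rho\bigr]=Q_{\mathbf 1}.
\end{equation}
Our hard instances fix its value too, so no further argument is needed.

\begin{theorem}[A single correlator, informal]\label{thm:single}
Consider estimating $C(U)$ to additive error $\varepsilon$, with probability at least $2/3$ for every $U$.
\begin{enumerate}
\item Probe-based: $\cO(T\varepsilon^{-2})$ queries suffice~\cite{Pedernales}.
\item System-only: For $\varepsilon<1$, and with the times, observables, range of $n$ and state of Theorem~\ref{thm:many}(2), $\Omega(k2^k)$ queries are necessary.
\end{enumerate}
\end{theorem}

The corresponding lower bound in Ref.~\cite{DMVS} is $\Omega(2^k)$. Its formal version also covers values of $k$ too large for a full tree to fit in the system. Theorem~\ref{thm:long} recovers that query bound from the same lemmas.

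\section{Discussion}

The proof is short because it asks for less than a simulation. We never show that the protocol's outcomes are independent of the hidden states. We bound how much a history can depend on them, and we track two scalars for each layer of the tree: its weight and its distance from the product vectors.

The lower bounds concern worst-case unitaries and forward access. They say nothing about local Hamiltonians or inverse queries. We do not reprove the general simulation theorem of Ref.~\cite{DMVS}, and we do not treat its theorem on coherence time. We also make no claim that the range $n\ge3k+3\log_2k$ is the largest possible.

\begin{thebibliography}{99}
\bibitem{Dorfman} K.~E. Dorfman, F.~Schlawin, and S.~Mukamel, Nonlinear optical signals and spectroscopy with quantum light, Rev. Mod. Phys. \textbf{88}, 045008 (2016).
\bibitem{Pedernales} J.~S. Pedernales, R.~Di~Candia, I.~L. Egusquiza, J.~Casanova, and E.~Solano, Efficient quantum algorithm for computing $n$-time correlation functions, Phys. Rev. Lett. \textbf{113}, 020505 (2014).
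\bibitem{Dong} W.~Dong, A.~G. Green, V.~Vedral, and J.~Sun, Quantum probe advantage in learning many-body systems, arXiv:2607.11829 (2026).
\bibitem{ACQ} D.~Aharonov, J.~Cotler, and X.-L. Qi, Quantum algorithmic measurement, Nat. Commun. \textbf{13}, 887 (2022).
\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li, Exponential separations between learning with and without quantum memory, FOCS 2021, arXiv:2111.05881.
\bibitem{Chiew} S.-H. Chiew, A.~Angrisani, and Z.~Holmes, The complexity of dynamical correlators: Operator shadows and exponential learning separations, arXiv:2607.15493 (2026).
\bibitem{Kannan} I.~Kannan \emph{et al.}, Exponential quantum advantage for learning signals with a single qubit, arXiv:2608.13521 (2026).
\bibitem{COZHJ} S.~Chen, C.~Oh, S.~Zhou, H.-Y. Huang, and L.~Jiang, Tight bounds on Pauli channel learning without entanglement, Phys. Rev. Lett. \textbf{132}, 180805 (2024).
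\bibitem{DMVS} Z.~Du, X.~Ma, V.~Vedral, and J.~Sun, Exponential advantage in quantum observation with one extra qubit, arXiv:2611.30876 (2026).
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{MaHuang} F.~Ma and H.-Y. Huang, How to construct random unitaries, arXiv:2410.10116 (2024).
\bibitem{Dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, Generalization in adaptive data analysis and holdout reuse, arXiv:1506.02629 (2015).
\bibitem{CHLL} S.~Chen, B.~Huang, J.~Li, and A.~Liu, Tight bounds for quantum state certification with incoherent measurements, FOCS 2022.
\bibitem{CGY} S.~Chen, W.~Gong, and Q.~Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105 (2024).
\bibitem{Harrow} A.~W. Harrow, The church of the symmetric subspace, arXiv:1308.6595 (2013).
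\bibitem{Meckes} E.~S. Meckes and M.~W. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. \textbf{18}, no.~78 (2013), arXiv:1210.2681.
\end{thebibliography}

\section*{Methods}

\subsection{Query models}

We use the system-only model of Ref.~\cite{DMVS}. A protocol with $q$ queries alternates $q+1$ instruments on $\CC^d$ with $q$ applications of $U$. Each instrument $\{K_{z|h}\}_z$ has discrete outcomes, satisfies $\sum_zK_{z|h}^\dagger K_{z|h}=I$, and may depend on the history $h$ of earlier outcomes. The output is the complete history, from which the estimates are computed.

Three conventions cost no generality. The initial state is $I/d$, since the first instrument can prepare any known state. Each outcome has one Kraus operator, since refining the outcomes only helps the protocol. Every branch makes exactly $q$ queries, since it can be padded once the answer is known.

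\subsection{The probe algorithm}

One run of the algorithm of Ref.~\cite{DMVS} takes a string $b\in\{0,1\}^k$ and uses $T$ queries. Here $X,Y,Z$ are the Pauli matrices.
\begin{enumerate}
\item Start from $\ket+\bra+\otimes\rho$ and let the system evolve under $U$ until time $T$.
\item At time $t_j$, for $j\le k$, apply $O_j^{b_j}$ if the probe is in $\ket0$ and $O_j^{1-b_j}$ if it is in $\ket1$.
\item Draw a fair sign $\alpha$. Measure $(X+\alpha Y)/\sqrt2$ on the probe and $O_{k+1}$ on the system, and let $a$ be the product of the outcomes. Return $\widehat Q=\sqrt2\,a(1-i\alpha)$.
\end{enumerate}
To estimate $F_\sigma$, draw $b$ uniformly in each run and average $\frac12(-1)^{\sigma\cdot b}\operatorname{Re}(i^{|\sigma|}\widehat Q)$. The same runs serve for all $\sigma$. To estimate $C(U)$, take $b=\mathbf1$ and average $\widehat Q$.

\subsection{Physical picture behind the lower bound}

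Think of the system as a visible qubit and a large register. Each of the first $k-1$ queries moves the visible qubit into the register, where it is stored in a random basis. The $k$th query evaluates an unknown observable $P$ on the $k$ qubits submitted so far, writes the value on the visible qubit and scrambles the rest. The observable is one of $2^k$ tensor products, up to a sign. A probe can entangle the submitted qubits and so find $P$ quickly.

Without a probe, three things happen. The scrambling acts as a measurement followed by a reset (Appendix~\ref{app:haar}). The protocol cannot act on the stored qubits, so they stay nearly unentangled (Appendix~\ref{app:product}). Finally, on a product state the squared expectation of $P$ is $\cO(2^{-k})$ on average over $P$. About $2^k$ measurements are therefore needed, and each costs $k$ queries (Appendix~\ref{app:lower}).

\clearpage
\appendix
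\begin{center}{\large\textbf{Supplementary Material}}\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theHtheorem}{S\arabic{theorem}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\section{Oracles with a hidden register}\label{app:oracle}

This appendix constructs the hard instances and computes their correlators. Let $k\ge1$, $M=2^k$ and $d=2m\ge4M$. Until Appendix~\ref{app:upper} we take $t_j=j-1$ and $O_j=O$, where $O$ is traceless and dichotomic. We write $\norm\cdot_1$ and $\norm\cdot_{\HS}$ for the trace and Hilbert--Schmidt norms, and $\TV$ for total variation distance. Logarithms without a base are natural, and all implied constants are universal.

\subsection{The planted transitions}

Choose coordinates in which $\CC^d=\CC^m\otimes\CC^2$ and $O=I\otimes X$. Fix a unit vector $x_\varnothing\in\CC^m$, and let $\psi=x_\varnothing\otimes\ket0$ and $\rho=\psi\psi^\dagger$. Draw a Haar-random isometry
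\[
G:\ \bigoplus_{j=1}^{k-1}(\CC^2)^{\otimes j}\longrightarrow x_\varnothing^\perp ,
\]
whose domain has dimension $M-2$. Put $x_w=G\ket w$ for binary words $w$ of length $1,\dots,k-1$. For $1\le j\le k$, define the isometry $V_j:(\CC^2)^{\otimes j}\to\CC^d$ by
\[
V_j\ket{wb}=x_w\otimes\ket b,\qquad w\in\{0,1\}^{j-1},\quad b\in\{0,1\}.
\]
We call $\Ran V_j$ the $j$th \emph{layer}. The layers are mutually orthogonal and have total dimension $2M-2$. The partial isometry $A$ is zero outside the first $k-1$ layers, and on them it stores the visible qubit:
\begin{equation}\label{eq:A}
AV_ju=V_{j+1}(u\otimes\ket0),\qquad 1\le j<k.
\end{equation}

\subsection{The random completion}

We first split the output space. Let $D=\lfloor m/2\rfloor$, so that $D\ge M$ and $D\ge d/5$. Choose a $D$-dimensional subspace $\mathcal Y\subset\CC^m$ orthogonal to the $M-1$ vectors $x_w$, including $x_\varnothing$. Set
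\[
\cB_*=\Ran A,\qquad \cB_\pm=\mathcal Y\otimes\ket\pm,\qquad \cB_\circ=(\cB_*\oplus\cB_+\oplus\cB_-)^\perp .
\]
Then $O=\pm1$ on $\cB_\pm$, and $\cB_*$ has dimension $p=M-2$. For $\nu\in\{+,-,\circ\}$, the dimension $D_\nu$ of $\cB_\nu$ is at least $D$, because $D_\circ=d-2D-p\ge m-M$. Let $\Pi_*$ and $\Pi_\nu$ be the projectors onto these blocks.

Next we split the input space. Decompose the orthogonal complement of the layers by projectors $R_+,R_-,R_\circ$ of ranks $D-M/2$, $D-M/2$ and $D_\circ$. All choices so far are measurable functions of $G$ alone, obtained for instance by Gram--Schmidt. For a traceless Hermitian involution $P$ on $k$ qubits, put
\begin{equation}\label{eq:E}
E_\pm^P=R_\pm+V_k\,\frac{I\pm P}2\,V_k^\dagger,\qquad E_\circ^P=R_\circ .
\end{equation}
These are projectors of ranks $D_\nu$, and they sum to $I-A^\dagger A$. So there is a unitary $S_P$ that agrees with $A$ on the first $k-1$ layers and maps $\Ran E_\nu^P$ onto $\cB_\nu$. The oracle is
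\begin{equation}\label{eq:U}
U=HS_P,\qquad H=I_{\cB_*}\oplus H_+\oplus H_-\oplus H_\circ ,
\end{equation}
where the $H_\nu$ are independent Haar-random unitaries on the blocks $\cB_\nu$.

Fix $0<\lambda\le1$, and let $P_{(0)}=X$ and $P_{(1)}=-Y$. For $\theta\in\{0,1\}^k$ define
\[
P_\theta=\bigl(\lambda P_{(\theta_1)}+\sqrt{1-\lambda^2}\,Z\bigr)\otimes P_{(\theta_2)}\otimes\dots\otimes P_{(\theta_k)} .
\]
Each factor is a traceless Hermitian involution. For $s=\pm1$, let $\mathcal D_{\theta,s}$ be the law of $U$ with $P=sP_\theta$. The pair $(G,H)$ is drawn once and serves for all queries.

\begin{lemma}[Values of the correlators]\label{lem:values}
On the support of $\mathcal D_{\theta,s}$,
\begin{equation}\label{eq:values}
F_\sigma(U)=\frac{s\lambda}2\,\mathbf1_{\{\sigma=\theta\}},\qquad C(U)=s\lambda\,i^{|\theta|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $O^{b_1}\psi=V_1\ket{b_1}$, and repeated use of Eq.~\eqref{eq:A} gives $W_b\psi=UV_k\ket b$. The map $UV_k$ sends the $\pm1$ eigenspace of $P$ into $\cB_\pm$, so $OUV_k=UV_kP$. Hence
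\[
Q_b=\bra{\bar b}P\ket b=s\lambda(-i)^{|\theta|}(-1)^{\theta\cdot b},
\]
where the $Z$ term drops out because it is diagonal. Now apply Eq.~\eqref{eq:fourier} and $C(U)=Q_{\mathbf1}$.
\end{proof}

\section{From the Haar oracle to a measure-and-prepare channel}\label{app:haar}

In this appendix $G$ and $P$ are fixed, and we remove $H$. Drawing a new $H$ at every query would replace it by the channel
\[
\mathcal T(\omega)=\E\,H\omega H^\dagger=\Pi_*\omega\Pi_*+\sum_\nu\tr(\Pi_\nu\omega)\,\Pi_\nu/D_\nu ,
\]
and would replace $U$ by
\begin{equation}\label{eq:Lambda}
\Lambda_P(\omega)=\mathcal T(S_P\omega S_P^\dagger)=A\omega A^\dagger+\sum_\nu\tr(E_\nu^P\omega)\,\Pi_\nu/D_\nu .
\end{equation}
We show that a system-only protocol barely notices the change. The reason is that an input prepared with $q$ forward queries is a sum of terms that each involve at most $q$ rows of $H$.

\begin{lemma}[One query on a polynomial input]\label{lem:fresh}
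Let $v\in\CC^d$ have coordinates that are polynomials of degree at most $q$ in the entries of $H$, without complex conjugates. Then
\[
\bigl\lVert\E[Hvv^\dagger H^\dagger]-\mathcal T(\E\,vv^\dagger)\bigr\rVert_1\le28\sqrt{(p+q)/D}\;\E\norm v^2 .
\]
\end{lemma}

\begin{proof}
Normalise $\E\norm v^2=1$. The left side is at most $2$, so we may assume $p+q\le D/4$. Then
\[
\delta:=\frac{p+2q}{D-q}\le\frac{4(p+q)}D\le1 .
\]
We examine $\omega=\E[Hvv^\dagger H^\dagger]$ block by block, each time in a convenient orthonormal basis adapted to the four blocks. The hypothesis on $v$ holds in every such basis.

\emph{One row.} Write $v=\sum_\mu v_\mu$, where $v_\mu$ is homogeneous of degree $\mu_y$ in the row $\bra yH$ for each basis vector $y\notin\cB_*$, and $\sum_y\mu_y\le q$. Multiplying these rows by arbitrary phases preserves the law of $H$. Hence polynomials of different multidegrees are orthogonal in $L^2$. Fix $\nu\in\{+,-,\circ\}$, and put $a_\mu=\E\norm{\Pi_\nu v_\mu}^2$ and $a=\sum_\mu a_\mu=\E\norm{\Pi_\nu v}^2$. We claim that
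\begin{equation}\label{eq:row}
\E\,\bigl|\bra yHv_\mu\bigr|^2\le\frac{1+\mu_y}{D_\nu-q}\,a_\mu\qquad(y\in\cB_\nu).
\end{equation}
Condition on the rows other than $y$ that occur in $v_\mu$, of which there are at most $q$. Then $\bra yH=\sum_{i=1}^{D'}g_ib_i^\dagger$, where the $b_i\in\cB_\nu$ are fixed and orthonormal, $D'\ge D_\nu-q$, and $g$ is a uniformly random unit vector in $\CC^{D'}$. With $j=\mu_y$, there are symmetric tensors $\tau_i$ such that $b_i^\dagger v_\mu=\tau_i^\dagger g^{\otimes j}$. Thus $\bra yHv_\mu=\tau^\dagger g^{\otimes(j+1)}$ for $\tau=\sum_i\ket i\otimes\tau_i$. The mean of $(gg^\dagger)^{\otimes j}$ is the projector onto the symmetric subspace divided by its dimension $N_j=\binom{D'+j-1}j$~\cite{Harrow}. Therefore
\[
\E_g\bigl|\bra yHv_\mu\bigr|^2\le\frac{\norm\tau^2}{N_{j+1}}
=\frac{N_j}{N_{j+1}}\sum_i\E_g|b_i^\dagger v_\mu|^2
\le\frac{j+1}{D'+j}\,\E_g\norm{\Pi_\nu v_\mu}^2 ,
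\]
and averaging over the conditioned rows gives Eq.~\eqref{eq:row}.

\emph{Diagonal blocks.} The two operators agree on $\cB_*$. On $\cB_\nu$ we must compare $\Pi_\nu\omega\Pi_\nu$, which has trace $a$, with $a\Pi_\nu/D_\nu$. Use an eigenbasis of the former. By orthogonality and Eq.~\eqref{eq:row}, both $\omega_{yy}$ and $a/D_\nu$ are at most $\bar\omega_y=\sum_\mu(1+\mu_y)a_\mu/(D_\nu-q)$. Hence
\[
\sum_{y\in\cB_\nu}\Bigl|\omega_{yy}-\frac a{D_\nu}\Bigr|
\le2\Bigl(\sum_{y\in\cB_\nu}\bar\omega_y-a\Bigr)
\le2a\Bigl(\frac{D_\nu+q}{D_\nu-q}-1\Bigr)\le2\delta a .
\]
The three blocks together contribute at most $2\delta$.

\emph{Off-diagonal blocks.} Let $\Pi'$ project onto a block other than $\cB_\nu$. Use the singular vectors $y_i,y_i'$ of $\Pi_\nu\omega\Pi'$ as basis vectors, so that
\[
\norm{\Pi_\nu\omega\Pi'}_1=\sum_i\sum_\mu\E\Bigl[\bra{y_i}Hv_\mu\;\overline{\bra{y_i'}Hv}\Bigr].
\]
For each $\mu$, let $I_\mu$ be the set of indices $i$ whose term is nonzero. If $\Pi'=\Pi_*$, then $|I_\mu|\le p$. Otherwise every monomial of $\bra{y_i'}Hv$ involves the row $y_i'$, so $i\in I_\mu$ forces $\mu_{y_i'}\ge1$, and $|I_\mu|\le q$. Cauchy--Schwarz, orthogonality and Eq.~\eqref{eq:row} give
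\[
\norm{\Pi_\nu\omega\Pi'}_1^2
\le\Bigl(\sum_\mu\sum_{i\in I_\mu}\E\bigl|\bra{y_i}Hv_\mu\bigr|^2\Bigr)\Bigl(\sum_i\E\bigl|\bra{y_i'}Hv\bigr|^2\Bigr)
\le\sum_\mu\frac{|I_\mu|+q}{D-q}\,a_\mu\le\delta .
\]
Each of the twelve off-diagonal blocks of $\omega$ has this form or is the adjoint of one that does, and those of $\mathcal T(\E\,vv^\dagger)$ vanish. The total is at most $2\delta+12\sqrt\delta\le14\sqrt\delta$.
\end{proof}

\begin{proposition}[Resampling the completion]\label{prop:resample}
For any system-only protocol with $q$ queries, the output law with oracle $HS_P$, averaged over one draw of $H$, is within total variation distance $14q\sqrt{(p+q)/D}$ of the output law with oracle $\Lambda_P$.
\end{proposition}

\begin{proof}
Let hybrid $t$ answer the first $t$ queries with $U=HS_P$ and the others with $\Lambda_P$. Hybrids $t-1$ and $t$ agree until query $t$. At that point the unnormalised state with history $h=(z_1,\dots,z_t)$ is $\sum_iv_{h,i}v_{h,i}^\dagger$, where $v_{h,i}=d^{-1/2}K_{z_t}U\cdots UK_{z_1}\ket i$ is a polynomial in $H$ of degree less than $q$. After query $t$, both hybrids apply the same operations, and these do not involve $H$. We may therefore average over $H$ immediately after that query. Apply Lemma~\ref{lem:fresh} to each $S_Pv_{h,i}$ and use $\sum_{h,i}\norm{v_{h,i}}^2=1$. The two averaged states, with their histories, are within trace distance $14\sqrt{(p+q)/D}$. Sum over $t$.
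\end{proof}

\section{Product structure in the reference process}\label{app:product}

Equations~\eqref{eq:E} and~\eqref{eq:Lambda} also define a channel for $P=0$. We call the protocol run with $\Lambda_0$ the \emph{reference process}. This appendix shows that its component in the last layer is nearly a product vector and has total weight $\cO(q/k)$, up to a small error. Throughout, $q\ge1$.

\subsection{Records}

On a unit vector $v$, the channel $\Lambda_P$ can be realised as follows. With probability $\norm{Av}^2$ it \emph{passes}, leaving the state $Av/\norm{Av}$. With probability $v^\dagger E_\nu^Pv$ it makes a \emph{reset of type $\nu$}, leaving a uniformly random element of an orthonormal basis of $\cB_\nu$ that depends only on $G$. We likewise realise the initial state $I/d$ as a random basis vector, and count this as a reset.

A \emph{record} lists the passes, the types and basis indices of the resets, and the instrument outcomes. The protocol still sees only its own history. Let $\PP_P$ be the joint law of $G$ and the complete record. Together, $G$ and the record so far determine the current pure state, in a way that does not depend on $P$.

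Let $\Gamma_t$ be the set of records just before query $t$. For $\gamma\in\Gamma_t$, let $v_\gamma$ be the state, scaled so that $\norm{v_\gamma}^2=\PP_0(\gamma\mid G)$. If $\gamma'$ extends $\gamma$ by a pass and the outcome $z$, then $v_{\gamma'}=K_{z|h}Av_\gamma$. The component of $v_\gamma$ in layer $j$ is
\[
u_{\gamma,j}=V_j^\dagger v_\gamma\in(\CC^2)^{\otimes j}.
\]

\subsection{Compression of an instrument}

We use the following concentration inequality~\cite[Corollary~17]{Meckes}. If $f$ is an $L$-Lipschitz real function on $\mathrm U(N)$ with the Hilbert--Schmidt metric, then under Haar measure
\begin{equation}\label{eq:conc}
\Pr[f\ge\E f+a]\le e^{-Na^2/(12L^2)}\qquad(a>0).
\end{equation}
It applies equally to a Haar-random isometry, viewed as the first columns of a Haar-random unitary.

\begin{lemma}[A random subspace sees only traces]\label{lem:frame}
Let $G:\CC^r\to\CC^N$ be a Haar-random isometry, with $N\ge2$. Fix operators on $\CC^N$ with $\sum_iL_i^\dagger L_i\preceq I$, $\omega\succeq0$ and $\tr\omega\le1$, and put $\kappa_i=\tr L_i/N$. Then $\sum_i|\kappa_i|^2\le1$. For every $\beta\ge1$ there is $\eta=\cO((r+\beta)/N)$ such that, with probability at least $1-e^{-\beta}$,
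\begin{equation}\label{eq:good}
\tr(G^\dagger\omega G)\le\eta
\qquad\text{and}\qquad
\sum_i\norm{G^\dagger L_iGu-\kappa_iu}^2\le\eta\norm u^2\quad\text{for all }u\in\CC^r.
\end{equation}
\end{lemma}

\begin{proof}
Put $L_i'=L_i-\kappa_iI$. Since $\sum_i(\norm{L_i'}_{\HS}^2+N|\kappa_i|^2)=\sum_i\norm{L_i}_{\HS}^2\le N$, the first claim holds and $\sum_i\norm{L_i'}_{\HS}^2\le N$.

For a unit vector $u$, let $f_u(G)^2$ be the sum in Eq.~\eqref{eq:good}. The function $f_u$ is $2$-Lipschitz, because $x\mapsto(L_ix)_i$ is a contraction. Complete $g_1=Gu$ to an orthonormal basis $g_1,\dots,g_r$ of $\Ran G$, using the image of a fixed basis of $\CC^r$. Then $f_u^2=\sum_{i,j}|g_j^\dagger L_i'g_1|^2$. As $L_i'$ is traceless, the terms with $j=1$ have mean $\norm{L_i'}_{\HS}^2/(N(N+1))$. For $j>1$, the vector $g_j$ is uniform in $g_1^\perp$, so the mean is at most $\norm{L_i'}_{\HS}^2/(N(N-1))$. Thus $\E f_u^2\le r/(N-1)$. Similarly, $\norm{\omega^{1/2}G}_{\HS}$ is $1$-Lipschitz and has second moment at most $r/N$.

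The unit sphere of $\CC^r$ has a $1/2$-net of at most $5^{2r}$ points, and $\sup_uf_u$ is at most twice the maximum over the net. Apply Eq.~\eqref{eq:conc} with $a^2=48(\beta+1+2r\log5)/N$ to these functions and to $\norm{\omega^{1/2}G}_{\HS}$, and take a union bound.
\end{proof}

\begin{lemma}[One step appends one qubit]\label{lem:step}
There are vectors $\phi_{z|h}\in\CC^2$ with $\sum_z\norm{\phi_{z|h}}^2\le1$ for which the following holds. For $\gamma'\in\Gamma_t$ and $2\le j\le k$, define $e_{\gamma',j}$ by
\begin{equation}\label{eq:step}
u_{\gamma',j}=
\begin{cases}
u_{\gamma,j-1}\otimes\phi_{z|h}+e_{\gamma',j}&\text{if $\gamma'=(\gamma,\mathrm{pass},z)$ and $\gamma$ has history $h$},\\
e_{\gamma',j}&\text{if the last instrument followed a reset}.
\end{cases}
\end{equation}
Then, for $1\le t\le q$,
\[
\E_G\sum_{\gamma'\in\Gamma_t}\sum_{j=2}^k\norm{e_{\gamma',j}}^2\le\zeta^2,
\qquad\text{where}\quad\zeta^2=\cO\Bigl(\frac{M+q\log d}d\Bigr).
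\]
\end{lemma}

\begin{proof}
Fix a history $h$ of length $t-1$, with instrument $\{K_z\}$. Apply Lemma~\ref{lem:frame} on $x_\varnothing^\perp$, with $N=m-1$, $r=M-2$ and $\beta=q\log d$, to the compressions to $x_\varnothing^\perp$ of
\[
L_{zb}=(I\otimes\bra b)K_z(I\otimes\ket0),\qquad \omega=\frac1d\tr_{\CC^2}\sum_zK_zK_z^\dagger .
\]
Set $\phi_{z|h}=\sum_b\kappa_{zb}\ket b$, and call $G$ \emph{bad for $h$} if Eq.~\eqref{eq:good} fails. For fixed $h$ this has probability at most $d^{-q}$.

The maps $V_2,\dots,V_k$ are the blocks of $G\otimes I$. After a pass, $Av_\gamma=Gu\otimes\ket0$ with $u=\bigoplus_{j<k}u_{\gamma,j}$, and $\norm u^2$ is the probability of $(\gamma,\mathrm{pass})$ given $G$. The squared errors, summed over $z$ and $j$, equal
\[
\sum_{z,b}\norm{G^\dagger L_{zb}Gu-\kappa_{zb}u}^2 .
\]
This is at most $\eta\norm u^2$ unless $G$ is bad. After a reset of probability $\pi$, summing over the basis index gives a state at most $5\pi I/d$, since $D_\nu\ge d/5$. The squared errors then sum to at most $5\pi\tr(G^\dagger\omega G)$, which is at most $5\pi\eta$ unless $G$ is bad. For bad $G$ we have the trivial bounds $4\norm u^2$ and $\pi$. The expected total is therefore at most
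\[
5\eta+4\,\PP_0(G\text{ is bad for the history that occurs}).
\]

On any state, an outcome $z$ has probability at most $\tr(K_z^\dagger K_z)$, and these numbers sum to $d$. Let $w(h)$ be their product along $h$. Then $w(h)$ does not depend on $G$, we have $\PP_0(h\mid G)\le w(h)$, and $\sum_hw(h)=d^{t-1}$. The probability in the last display is thus at most $\sum_hw(h)\,d^{-q}\le1/d$.
\end{proof}

\subsection{The last layer}

For $u\in(\CC^2)^{\otimes j}$, let $\dist(u)$ be the Euclidean distance from $u$ to the set of product vectors $\phi_1\otimes\dots\otimes\phi_j$ of arbitrary norm.

\begin{proposition}[Weight and entanglement of the last layer]\label{prop:last}
With $\Delta=\min\{k,q\}\,q\,\zeta^2$,
\[
\sum_{t=1}^q\E_G\sum_{\gamma\in\Gamma_t}\dist(u_{\gamma,k})^2\le\Delta,
\qquad
\sum_{t=1}^q\E_G\sum_{\gamma\in\Gamma_t}\norm{u_{\gamma,k}}^2\le\frac{2q}k+2\Delta .
\]
\end{proposition}

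\begin{proof}
Let $f$ be either $\dist$ or the norm. In both cases $f(u\otimes\phi+e)\le f(u)\norm\phi+\norm e$. Define nonnegative numbers by
\[
f_{t,j}^2=\E_G\sum_{\gamma\in\Gamma_t}f(u_{\gamma,j})^2,\qquad
\epsilon_{t,j}^2=\E_G\sum_{\gamma\in\Gamma_t}\norm{e_{\gamma,j}}^2 ,
\]
and set both to zero for $t\le0$. Equation~\eqref{eq:step} and Minkowski's inequality give $f_{t,j}\le f_{t-1,j-1}+\epsilon_{t,j}$. Iterating,
\begin{equation}\label{eq:iterate}
f_{t,k}\le f_{t-k+j,\,j}+\delta_t\quad(1\le j\le k),
\qquad \delta_t=\sum_{i=2}^k\epsilon_{t-k+i,\,i}.
\end{equation}
Each $\delta_t$ has at most $\min\{k,q\}$ nonzero terms, and no term occurs in two of them. By Cauchy--Schwarz and Lemma~\ref{lem:step}, $\sum_t\delta_t^2\le\Delta$.

For $f=\dist$, take $j=1$ in Eq.~\eqref{eq:iterate}. Every one-qubit vector is a product vector, so $f_{t,k}\le\delta_t$, which gives the first bound. For the norm, square Eq.~\eqref{eq:iterate} and average over $j$:
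\[
f_{t,k}^2\le\frac2k\sum_{j=1}^kf_{t-k+j,\,j}^2+2\delta_t^2 .
\]
The layers are orthogonal, so $\sum_jf_{t,j}^2\le1$ for each $t$. Summing over $t$ gives the second bound.
\end{proof}

\section{Ancilla-free lower bounds}\label{app:lower}

We now state and prove the formal version of the lower bounds in Theorems~\ref{thm:many} and~\ref{thm:single}.

\begin{theorem}[System-only lower bound, formal]\label{thm:lower}
There is a universal $c>0$ such that the following holds. Let $k\ge1$, $M=2^k$ and $0<\lambda\le1$. Let $d\ge4M$ be even, and let $O$ be a traceless dichotomic observable on $\CC^d$. With $O_j=O$, $t_j=j-1$ and $\rho=\psi\psi^\dagger$, the ensembles $\mathcal D_{\theta,s}$ of Appendix~\ref{app:oracle} have the correlators in Eq.~\eqref{eq:values}. Suppose that a system-only protocol with $q$ forward queries estimates either all $F_\sigma(U)$ to error less than $\lambda/2$, or $C(U)$ to error less than $\lambda$, with probability at least $2/3$ for every $U$ in their supports. Then
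\begin{equation}\label{eq:main}
q\ge c\,\min\bigl\{kM,\ d^{1/3},\ \sqrt{d/M}\bigr\}.
\end{equation}
In particular, $q=\Omega(kM)$ when $d\ge k^3M^3$.
\end{theorem}

Taking $\lambda=3/4$ and error $1/3$ gives Theorem~S3 of Ref.~\cite{DMVS}, with $d^{1/3}$ in place of $d^{1/4}$. Taking $\lambda=1$ gives the lower bounds in the main text. The proof compares $\PP_P$ with $\PP_0$, so that all expectations are taken in the reference process.

\subsection{Information carried by the resets}

For a vector $u$ on $k$ qubits, let $B_P(u)=(u^\dagger Pu)^2/\norm u^2$, with $B_P(0)=0$.

\begin{lemma}[Likelihood ratio]\label{lem:like}
For every traceless Hermitian involution $P$,
\[
\TV(\PP_P,\PP_0)^2\le4\sum_{t=1}^q\E_G\sum_{\gamma\in\Gamma_t}B_P(u_{\gamma,k}).
\]
\end{lemma}

\begin{proof}
Given $G$ and the past record, the two laws differ only in the probabilities of resets of type $\pm$. Let $v$ be the normalised state before query $t$, and let $u=V_k^\dagger v$. By Eq.~\eqref{eq:E},
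\[
v^\dagger E_\pm^Pv=v^\dagger E_\pm^0v\pm\tfrac12u^\dagger Pu,\qquad v^\dagger E_\pm^0v\ge\tfrac12\norm u^2 .
\]
So $\PP_P$ has density $\ell_q$ with respect to $\PP_0$, where $\ell_t=\prod_{i\le t}(1+\xi_i)$. Here $\xi_t=\pm u^\dagger Pu/(2v^\dagger E_\pm^0v)$ if query $t$ makes a reset of type $\pm$, and $\xi_t=0$ otherwise. Under $\PP_0$, conditionally on $G$ and the past, $\xi_t$ has mean zero and second moment
\[
\sum_\pm\frac{(u^\dagger Pu)^2}{4\,v^\dagger E_\pm^0v}\le B_P(u).
\]
Thus $\ell_t$ is a nonnegative martingale with $\ell_0=1$. Let $t_*$ be the first time at which $\ell_t\ge2$, or $q$ if there is none. In either case $\max\{1-\ell_q,0\}\le|\ell_{t_*}-1|$. Martingale increments are orthogonal, so
\[
\TV(\PP_P,\PP_0)^2=\bigl(\E_0\max\{1-\ell_q,0\}\bigr)^2
\le\E_0(\ell_{t_*}-1)^2
=\sum_t\E_0\bigl[\mathbf1_{\{t\le t_*\}}\ell_{t-1}^2\xi_t^2\bigr]
\le4\sum_t\E_0\,\xi_t^2 .
\]
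Finally, $B_P$ is homogeneous of degree two, so $\PP_0(\gamma\mid G)B_P(u)=B_P(u_{\gamma,k})$.
\end{proof}

\begin{lemma}[Average bias]\label{lem:bias}
For uniform $\theta\in\{0,1\}^k$, either sign $s$, and every $u$,
\[
\E_\theta\,B_{sP_\theta}(u)\le\frac4M\norm u^2+8\dist(u)^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde u$ be a product vector closest to $u$. It is the projection of $u$ onto a line, so $\norm{\tilde u}\le\norm u$. The sum $\sum_\theta(\tilde u^\dagger P_\theta\tilde u)^2$ factorises over the qubits. For a unit vector, the first qubit contributes at most $2$, and each other qubit contributes $\langle X\rangle^2+\langle Y\rangle^2\le1$. The sum is therefore at most $2\norm u^4$. Moreover $|u^\dagger P_\theta u-\tilde u^\dagger P_\theta\tilde u|\le2\norm u\dist(u)$. Combine these bounds using $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
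Let $\Out_{\theta,s}$ be the output law for $U\sim\mathcal D_{\theta,s}$. By Lemma~\ref{lem:values}, a successful estimate determines $s$ for each fixed $\theta$. Hence $\TV(\Out_{\theta,+},\Out_{\theta,-})\ge1/3$ for every $\theta$, and in particular $q\ge1$.

Lemmas~\ref{lem:like} and~\ref{lem:bias} and Proposition~\ref{prop:last} give, for either sign,
\[
\E_\theta\TV(\PP_{sP_\theta},\PP_0)^2
\le\frac{16}M\Bigl(\frac{2q}k+2\Delta\Bigr)+32\Delta
\le\frac{32q}{kM}+48\Delta .
\]
Since $k\le\log_2d$,
\[
\Delta=\cO\Bigl(\min\{k,q\}\,q\,\frac{M+q\log d}d\Bigr)=\cO\Bigl(q^2\,\frac{M+\log^2d}d\Bigr).
\]
By Proposition~\ref{prop:resample}, averaged over $G$, the law $\Out_{\theta,s}$ is within $\cO(q\sqrt{(M+q)/d})$ of the law of the history under $\PP_{sP_\theta}$. The reference process does not depend on $s$, so the triangle and Jensen inequalities give
\[
\frac13\le\E_\theta\TV(\Out_{\theta,+},\Out_{\theta,-})
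=\cO\Biggl(\sqrt{\frac q{kM}}+q\sqrt{\frac{M+q+\log^2d}d}\Biggr).
\]
If Eq.~\eqref{eq:main} fails with $c\le1$, the right side is $\cO(\sqrt c)$, because $\log^2d=\cO(d^{1/3})$. This is a contradiction for a small enough universal $c$.
\end{proof}

\subsection{Single correlators of greater length}\label{app:long}

This subsection is not needed for Theorems~\ref{thm:many} and~\ref{thm:single}. It recovers the query bound of Theorem~S2 of Ref.~\cite{DMVS}, which allows $k$ up to $d/4$, using the two-branch instance and contraction argument of that paper.

\begin{theorem}[Long ordered correlators]\label{thm:long}
Let $k\ge2$, let $d\ge4k$ be even, and take $O$, $t_j$ and $\rho$ as in Theorem~\ref{thm:lower}. There are ensembles $\mathcal D_s$ with $C(U)=s$, for $s=\pm1$, on which any system-only protocol with error less than $1$ and success probability at least $2/3$ needs
$q=\Omega(\min\{2^k,(d/\log d)^{1/3},\sqrt{d/k}\})$ forward queries.
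\end{theorem}

\begin{proof}
In Appendix~\ref{app:oracle}, keep only the words $0^j$ and $1^j$, so that $G$ has $2k-2$ columns. Each layer is now a copy of $\CC^2$, with
\[
V_j\ket b=x_{b^{j-1}}\otimes\ket b,\qquad AV_j\ket b=x_{b^j}\otimes\ket0\quad(j<k).
\]
Take $P=sX$ and let $R_\pm$ have rank $D-1$. As in Lemma~\ref{lem:values}, $C(U)=\bra0P\ket1=s$. If $d<8k$, use $D=1$; the theorem then asserts only that some query is needed. Otherwise keep $D=\lfloor m/2\rfloor$, so that $p=2k-2$ and $D_\nu\ge D\ge d/5$.

Proposition~\ref{prop:resample} applies unchanged. The maps $V_2,\dots,V_k$ now consist of some of the columns of $G\otimes I$, and discarding coordinates cannot increase an error. So Lemma~\ref{lem:step} holds with $\zeta^2=\cO((k+q\log d)/d)$, and with the tensor product in Eq.~\eqref{eq:step} replaced by the entrywise product.

Let $c_{t,j}=\E_G\sum_{\gamma\in\Gamma_t}|u_{\gamma,j}(0)\,u_{\gamma,j}(1)|$, with $c_{t,j}=0$ for $t\le0$. Then $c_{t,1}\le1/2$. If $u=a+e$, then $|u(0)u(1)|\le|a(0)a(1)|+\norm e(\norm u+\norm a)$. Also $\sum_z|\phi_{z|h}(0)\phi_{z|h}(1)|\le1/2$. By Cauchy--Schwarz, $c_{t,j}\le\frac12c_{t-1,j-1}+2\zeta$, and therefore $c_{t,k}\le2^{-k}+4\zeta$.

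The operators $\Lambda_P(vv^\dagger)$ and $\Lambda_0(vv^\dagger)$ are at trace distance $\frac12|u^\dagger Pu|\le|u(0)u(1)|$, where $u=V_k^\dagger v$. Hybrids that use $\Lambda_0$ for the first $t$ queries and $\Lambda_P$ afterwards thus bound the distance between the two output laws by $\sum_tc_{t,k}$. Adding Proposition~\ref{prop:resample} for both signs gives
\[
\frac13\le\TV(\Out_+,\Out_-)\le q\,2^{1-k}+\cO\Bigl(q\sqrt{(k+q\log d)/d}\Bigr),
\]
which implies the claim.
\end{proof}

\section{Estimation with one ancilla}\label{app:upper}

For completeness, we verify the upper bounds, which are due to Refs.~\cite{DMVS,Pedernales}. The state, the dichotomic observables and the integer times are now arbitrary.

\begin{theorem}[Probe-based upper bounds, formal]\label{thm:upper}
Let $\varepsilon>0$ and $0<\delta<1$. For every $U$, the algorithm in Methods estimates all $F_\sigma(U)$ to error $\varepsilon$, with probability at least $1-\delta$, from $\lceil\varepsilon^{-2}\log(2^{k+1}/\delta)\rceil$ runs of $T$ queries each. It estimates $C(U)$ with the same guarantee from $\lceil8\varepsilon^{-2}\log(4/\delta)\rceil$ runs.
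\end{theorem}

\begin{proof}
Before the final measurement, the $\ket0\bra1$ block of the joint state is $\frac12W_b\rho W_{\bar b}^\dagger$. The average of $(1-i\alpha)(X+\alpha Y)$ over $\alpha$ is $X-iY=2\ket1\bra0$. Hence $\E[\widehat Q\mid b]=Q_b$. By Eq.~\eqref{eq:fourier}, and because $F_\sigma$ is real, $\frac12(-1)^{\sigma\cdot b}\operatorname{Re}(i^{|\sigma|}\widehat Q)$ has mean $F_\sigma$. Its values are $\pm1/\sqrt2$. With $N$ runs, Hoeffding's inequality and a union bound over $\sigma$ give failure probability at most $2^{k+1}e^{-N\varepsilon^2}$.

For $C(U)$, the real and imaginary parts of $\widehat Q$ take the values $\pm\sqrt2$. Hoeffding's inequality for each part, at error $\varepsilon/\sqrt2$, gives failure probability at most $4e^{-N\varepsilon^2/8}$.
\end{proof}

\end{document}
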